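# A note on estimating Bass model parameters given cumulative sales

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Bass (1969) described the sales of a new product through a coefficient of innovation $\alpha$ and a coefficient of imitation $\beta$. For the Markovian version of his model, Zhang, Ahn and Uichanco (2022) measure estimation error *conditionally on exactly $n$ adoptions by time $t$*. This is the relevant criterion when products enter a data set according to their sales. In this note we ask how small the conditional error can be, and how it depends on the pricing policy.

Suppose that the market size $m$ is known, $2\le n\le m/2$, $(\alpha,\beta)\in[a,b]^2$, and prices scale the adoption rate by a factor in $[\ell,1]$. For $t\le1$, we prove that the conditional minimax mean squared error for $\beta$ has the following orders, each capped at 1. Here $t_*=n/((1-\ell)am)$ and $\varepsilon\in(0,1)$ is fixed.

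| Pricing policy | Error | If $t\asymp n/m$ |
|---|---|---|
| Any schedule fixed in advance | $m^2/(n^3t^2)$ | $m^4/n^5$ |
| Best rule based on cumulative sales, $t\le(1-\varepsilon)t_*$ | $1/(nt^2)$ | $m^2/n^3$ |
| Best rule based on cumulative sales, $t\ge(1+\varepsilon)t_*$ | $1/(nt)$ | $m/n^2$ |
| Best of all policies, randomization allowed, if $\ell<a/b$ | $1/(nt)$ | $m/n^2$ |
| Worst of all policies, if $\ell\le8/9$ | $1$ | $1$ |

In particular, the $\mathcal O(1/n)$ bound stated by Zhang et al. fails for every estimator under a constant price. For fixed $t$, that rate is attained by a conditional likelihood estimator under a policy with two price changes.

## 2 The model

Let $D_s$ be the number of adoptions by time $s$, with $D_0=0$. When $D_{s-}=j$ and the price is $r_s$, adoptions occur at rate $\xi_\theta(j)u_s$, where $u_s:=x(r_s)$, the price response $x$ is known, and
$$
\xi_\theta(j):=(m-j)\Big(\alpha+\beta\frac jm\Big)=m\alpha-(\alpha-\beta)j-\beta\frac{j^2}{m}.
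$$
The parameter $\theta=(\alpha,\beta)$ lies in $\Theta:=[a,b]^2$, with $0<a<b$. We use the same linear formula to define $\xi_v$ for any $v=(v_1,v_2)\in\mathbb R^2$. The range of $x$ is $[\ell,1]$, with $0<\ell<1$.

A *policy* $\pi$ chooses $u_s$ predictably from past adoption times and a random seed drawn at launch. It may depend on $m,n,t$ and $\Theta$, but not on $\theta$. A policy is *scheduled* if $u_s$ is a deterministic function of time. It is *sales-based* if $u_s=u_j$ whenever $D_{s-}=j$, for fixed numbers $u_j$.

An estimator observes the seed and the path on $[0,t]$. For a linear functional $\varphi$ of $\theta$, define
$$
R^\pi(\varphi):=\inf_{\hat\varphi}\sup_{\theta\in\Theta}\mathbb E_\theta\big[(\hat\varphi-\varphi(\theta))^2\mid D_t=n\big].
$$

Throughout, $2\le n\le m/2$ and $\bar t:=\min\{t,1\}$. The constants $c,C$, and those implicit in $\asymp$ and $\mathcal O$, depend only on $a,b,\ell$, and on $\varphi$ and $\varepsilon$ where these appear. We write $\operatorname{osc}$ for the maximum minus the minimum over $0\le j\le n$. For $\theta\in\Theta$ and $i,j\le n$,
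$$
0<\xi_\theta(j)\le bm,\qquad |\xi_\theta(i)-\xi_\theta(j)|\le b|i-j|. \tag{1}
$$

## 3 Estimation

Agrawal, Yin and Zeevi (2021, Lemma E.3) obtained a lower bound of order $m^2/n^3$ for estimating $\beta$ from the first $n$ adoptions. Baek et al. (2021) gave estimators of this accuracy, up to logarithms, early in the diffusion, and showed that an unknown market size is hard to learn. Neither paper conditions on the sales at a fixed time. Such conditioning produces a bridge, and a bridge is unchanged when a constant is added to all transition rates (Conforti et al., 2015; Conforti, 2015). We work out what this invariance costs statistically, and how prices alter the cost.

Let $t_1<\dots<t_n$ be the adoption times, and set
$$
\sigma_j:=\int_0^tu_s\mathbf 1\{D_s=j\}\,ds,\qquad T:=\sum_{j=0}^n\sigma_j(m-j)\Big(1,\frac jm\Big).
$$
Then $v\cdot T=\sum_j\xi_v(j)\sigma_j$. On $\{D_t=n\}$, the likelihood is $e^{-\theta\cdot T}\prod_{j<n}\xi_\theta(j)u_{t_{j+1}}$. Let $e^{\psi(\theta)}$ be the integral of $e^{-\theta\cdot T}\prod_{i}u_{t_i}$ over the seed and the adoption times, so that
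$$
\mathbb P_\theta(D_t=n)=e^{\psi(\theta)}\prod_{j<n}\xi_\theta(j). \tag{2}
$$
The conditional law $Q_\theta$ therefore has density $e^{-\theta\cdot T-\psi(\theta)}$ with respect to a measure that does not depend on $\theta$. We write $E_\theta$ for expectation under $Q_\theta$. We have $\nabla\psi(\theta)=-E_\theta T$, and the Fisher information in direction $v$ is
$$
I_\theta(v):=v^\top\nabla^2\psi(\theta)v=\operatorname{Var}_{Q_\theta}(v\cdot T).
$$
The *conditional ML estimator* $\hat\theta$ maximizes $L(\theta):=-\theta\cdot T-\psi(\theta)$ over $\Theta$.

Our lower bounds use Le Cam's two-point method in the following form.

**Lemma 1.** Under any policy, suppose that $\theta_z=\theta_0+zv\in\Theta$ for $0\le z\le Z$, and that $\int_0^ZI_{\theta_z}(v)\,dz\le ZH$. Then $R^\pi(\varphi)\ge c\,\varphi(v)^2\min\{Z^2,1/H\}$.

*Proof.* Divide $[0,Z]$ into $\max\{1,\lceil Z\sqrt H\rceil\}$ intervals of equal length $h$. Then $h^2H\le1$ and $h\ge\frac12\min\{Z,H^{-1/2}\}$. On one of these intervals, the integral of $I_{\theta_z}(v)$ is at most $hH$.

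The two Kullback–Leibler divergences between the laws at its endpoints sum to $h$ times this integral, which is at most 1. By Pinsker's inequality, the laws are within total variation $1/2$. Their values of $\varphi$ differ by $h|\varphi(v)|$, and the two-point bound gives the claim. ∎

For sales-based policies we use two known facts. Both hold with absolute constants.

* **(A)** A log-concave density $f$ on $\mathbb R$ or $\mathbb R^2$ with mean zero and identity covariance satisfies $c\le f(0)\le\sup f\le C$ (Lovász and Vempala, 2007, Theorem 5.14).
* **(B)** If $X$ has a log-concave density on $\mathbb R^2$ and $\Lambda^*(x):=\sup_h\{h\cdot x-\ln\mathbb Ee^{h\cdot X}\}$, then $\mathbb E\Lambda^*(X)\le C$ (Giannopoulos and Tziotziou, 2025, Theorem 1.2).

Fix a sales-based policy and put $\mu_j:=u_j\xi_\theta(j)$. Let $S_j=\sigma_j/u_j$ be the time spent in state $j$. Under $Q_\theta$, the vector $(S_0,\dots,S_n)$ has density proportional to $e^{-\sum_j\mu_jS_j}$ on the simplex $\sum_jS_j=t$. There is a unique $\kappa>-\min_j\mu_j$ for which the weights
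$$
w_j:=\frac1{\mu_j+\kappa}\qquad\text{satisfy}\qquad\sum_{j=0}^nw_j=t.
$$
Since the weights have average $t/(n+1)$,
$$
\Big|\frac1{w_j}-\frac{n+1}t\Big|\le\operatorname{osc}\mu\qquad\text{for all }j. \tag{3}
$$

The next lemma shows that conditioning has the same effect as adding an unknown intercept to a weighted regression. The idea of comparing a central section with the covariance goes back to Hensley (1980).

**Lemma 2.** For a sales-based policy, let $\chi_j:=u_j\xi_v(j)$ and
$$
V_\theta(v):=\min_{\gamma\in\mathbb R}\sum_{j=0}^nw_j^2(\chi_j-\gamma)^2 .
$$
Then, with absolute constants,
$$
I_\theta(v)\asymp V_\theta(v),\qquad\Big|E_\theta(v\cdot T)-\sum_jw_j\chi_j\Big|\le C\sqrt{V_\theta(v)}.
$$

*Proof.* If $\chi_j$ is constant in $j$, then $v\cdot T=t\chi_0$ and both claims are immediate. Otherwise, let $\gamma$ be the minimizer. Take the $S_j$ to be independent exponential variables with means $w_j$, and set
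$$
X:=\sum_j(\chi_j-\gamma)(S_j-w_j),\qquad Y:=\sum_j(S_j-w_j).
$$
Conditioning on $Y=0$ gives $Q_\theta$, and then $X=v\cdot T-\sum_jw_j\chi_j$. Before conditioning, $\operatorname{Var}X=V_\theta(v)$, and $X$ and $Y$ are uncorrelated by the choice of $\gamma$.

Scale $X$ and $Y$ to unit variance. Their joint density $f$ and the marginal density $f_Y$ are log-concave, and (A) applies to both. Hence the conditional density $g:=f(\cdot,0)/f_Y(0)$ satisfies $c\le g(0)\le\sup g\le C$. The upper bound forces the variance of $g$ to be at least a positive constant.

Let $x_0:=e/g(0)$. Since $g$ is log-concave with integral 1, we have $g(\pm x_0)\le g(0)/e$. Thus $g(x)\le g(0)e^{-|x|/x_0}$ for $|x|\ge x_0$, and so $\int x^2g(x)\,dx\le C$. Undoing the scaling proves both claims. ∎

**Lemma 3.** For a sales-based policy, suppose that $I_\theta(v)\ge v^\top Jv$ for all $\theta\in\Theta$ and all $v$, where $J$ is positive definite. Then
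$$
E_\theta\big[(\hat\theta-\theta)^\top J(\hat\theta-\theta)\big]\le C\qquad\text{for all }\theta\in\Theta.
$$

*Proof.* The statistic $T$ is a nondegenerate linear image of $(S_j)$, so it has a log-concave density under $Q_\theta$. Let $h:=\theta-\hat\theta$. The Hessian of $L$ is at most $-J$ on the convex set $\Theta$, and $\hat\theta$ maximizes $L$ there. Therefore
$$
\tfrac12h^\top Jh\le L(\hat\theta)-L(\theta)=h\cdot T-\big(\psi(\theta-h)-\psi(\theta)\big)\le\Lambda^*(T),
$$
where $\Lambda^*$ is computed for the law of $T$ under $Q_\theta$. Now apply (B). ∎

We first consider prices that are fixed in advance.

**Theorem 1.** Let $\varphi$ be a nonzero linear functional. For every scheduled policy $\pi$ and every $t>0$,
$$
R^\pi(\varphi)\asymp
\begin{cases}
\min\{1,\ 1/(n\bar t^{\,2})\},&\text{if $\varphi$ is a multiple of }\alpha-\beta,\\[2pt]
\min\{1,\ m^2/(n^3\bar t^{\,2})\},&\text{otherwise.}
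\end{cases}
$$
The conditional ML estimator attains both rates.

*Proof.* The known change of clock $s\mapsto\int_0^su_{s'}\,ds'$ reduces the problem to $u\equiv1$, with a horizon in $[\ell t,t]$. We may therefore assume that $u\equiv1$.

We begin with the upper bounds. By (1) and (3), $w_j\ge((n+1)/t+bn)^{-1}\ge c\bar t/n$. Consider the Gram matrix of $1,s,s^2$ under the uniform distribution on $\{0,1/n,\dots,1\}$. It is positive definite for each $n\ge2$ and has a positive definite limit, so its least eigenvalue is bounded below. Since $\chi_j=mv_1-(v_1-v_2)j-v_2j^2/m$, Lemma 2 gives
$$
I_\theta(v)\ge c\,\bar t^{\,2}\Big(n(v_1-v_2)^2+\frac{n^3}{m^2}v_2^2\Big).
$$
Lemma 3 and the boundedness of $\Theta$ now give the stated upper bounds for $\alpha-\beta$ and for $\beta$. Every $\varphi$ is a linear combination of these two.

For the lower bounds, let $\Theta_0\subset\Theta$ be a square of side $(b-a)/4$ on which $\alpha-\beta\ge(b-a)/2$. Take $v=(1,0)$ or $v=(1,1)$. Then $|\chi_i-\chi_j|\le B_v|i-j|$, with $B_v=1$ and $B_v=2n/m$ respectively. We claim that
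$$
I_\theta(v)\le Cn\bar t^{\,2}B_v^2\qquad\text{for }\theta\in\Theta_0. \tag{4}
$$
If $t\le1/(2b)$, then (3) gives $w_j\le2t/n$, and (4) follows from Lemma 2. If $t>1/(2b)$, then for $j<n$ we have
$$
1/w_j>\mu_j-\mu_n\ge(n-j)(b-a)/2 .
$$
Choosing $\gamma=\chi_n$ gives $V_\theta(v)\le CnB_v^2$, which again proves (4).

Finally, apply Lemma 1 in $\Theta_0$, with $v=(1,0)$ if $\varphi$ is a multiple of $\alpha-\beta$, and with $v=(1,1)$ otherwise. In each case $\varphi(v)\ne0$. ∎

Zhang et al. work with the parameters $\alpha'=\alpha-\beta$ and $\beta'=\beta/(\alpha-\beta)$. Theorem 1 shows that, under scheduled prices, $\alpha'$ is up to scaling the only linear functional whose rate does not depend on $m$.

No such rate holds for $\beta'$. Take a constant price, $t=1$ and $m=n^2$, and fix two points of $\Theta_0$ that differ by a multiple of $(1,1)$. They have different values of $\beta'$. By (4), their conditional laws merge in total variation as $n\to\infty$. Hence no estimator of $\beta'$ is conditionally consistent at both points.

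Prices that respond to sales can remove the information about $\beta$ altogether.

**Proposition 1.** Under a sales-based policy, $Q_\theta=Q_{\theta+v}$ if and only if $u_j\xi_v(j)$ is constant over $0\le j\le n$. If $\ell\le8/9$, then for all $m,n,t$ some sales-based policy has $R^\pi(\beta)\asymp1$.

*Proof.* Two densities of the form $e^{-\sum_j\mu_jS_j}$ on the simplex are proportional exactly when their rate vectors differ by a constant. This is the first claim. For $v=(1-n/m,1)$, the function $\xi_v$ equals
$$
q(j):=m-n+\frac{j(n-j)}m\in\Big[m-n,\ \frac98(m-n)\Big]. \tag{5}
$$
So $u_j:=(m-n)/q(j)$ is admissible. Under this policy, $Q_\theta$ is constant along a segment of $\Theta$ on which $\beta$ runs from $a$ to $b$. ∎

Policies of this kind arise naturally. For $x(r)=e^{-r}$, the revenue-maximizing price curve of the deterministic Bass model with nominal parameter $v$ has $u_j\propto1/\xi_v(j)$ (see Agrawal et al., 2021, Section 2). Whenever that curve is admissible, following it makes $\theta$ unidentifiable given $D_t=n$.

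We next find the best sales-based policy. Let $\pi_K$ set $u_j=\ell$ for $j<K$ and for $j>n-K$, and $u_j=1$ otherwise. This policy changes the price twice. Recall that $t_*=n/((1-\ell)am)$.

**Theorem 2.** Fix $\varepsilon\in(0,1)$. Then
$$
\inf_{\pi\text{ sales-based}}R^\pi(\beta)\asymp
\begin{cases}
\min\{1,\ 1/(n\bar t^{\,2})\},&\text{if }t\le(1-\varepsilon)t_*,\\[2pt]
\min\{1,\ 1/(n\bar t)\},&\text{if }t\ge(1+\varepsilon)t_*.
\end{cases}
$$
For a suitable $K$, the conditional ML estimator under $\pi_K$ attains these rates for both $\alpha$ and $\beta$. The first upper bound holds for every $t>0$.

*Proof.* Let $\delta:=\min\{1,\varepsilon/(4b)\}$.

*Upper bounds.* We may assume $n\ge8$, since otherwise both rates are of order 1. Let $1\le K\le n/4$. Call state $j$ *slow* if $u_j=\ell$, and *fast* otherwise. Put
$$
\kappa_0:=\kappa+\min_j\mu_j=\frac1{\max_jw_j},\qquad\rho:=\frac n{\kappa_0+bn}.
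$$
By (1), $\mu_j-\min_i\mu_i$ is at most $bn$ for slow states and at most $bm$ for all states. Hence $w_j\ge\rho/n$ for slow states, and $w_j\ge\rho/m$ for all states.

For any collection of disjoint pairs $(i,j)$,
$$
V_\theta(v)\ge\frac12\sum_{(i,j)}\min\{w_i,w_j\}^2(\chi_i-\chi_j)^2 .
$$
With $q$ as in (5) and $\eta:=v_1-(1-n/m)v_2$, we have $\xi_v(j)=v_2q(j)+\eta(m-j)$. We use two collections of pairs, both indexed by $0\le j<K$.

* The states $j$ and $n-j$ are both slow, and $|\chi_j-\chi_{n-j}|=\ell(n-2j)|\eta|\ge\ell n|\eta|/2$.
* The state $j+K$ is fast, and $q(j+K)\ge q(j)\ge m/2$. Hence $|\chi_{j+K}-\chi_j|\ge m\big((1-\ell)|v_2|/2-|\eta|\big)$.

Together they give
$$
V_\theta(v)\ge cK\rho^2\max\Big\{\eta^2,\ \big((1-\ell)|v_2|/2-|\eta|\big)_+^2\Big\}\ge cK\rho^2|v|^2. \tag{6}
$$
We always have $\kappa_0\le(n+1)/t$, so $\rho\ge c\bar t$. With $K=\lceil n/8\rceil$, Lemmas 2 and 3 give $E_\theta|\hat\theta-\theta|^2\le C/(n\bar t^{\,2})$ for every $t$. This is the first upper bound. It also gives the second when $t\ge\delta$.

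Now let $(1+\varepsilon)t_*\le t<\delta$. We may assume $nt\ge1$, and we take $K=\lceil nt/8\rceil\asymp nt$. Since $t_*<\delta$, we have $bn\le(\varepsilon/4)(1-\ell)am$. Every fast state therefore satisfies
$$
1/w_j>\mu_j-\mu_0\ge(1-\ell)am-bn\ge(1-\varepsilon/4)(1-\ell)am .
$$
There are at most $n$ fast states, so their total weight is at most $t_*/(1-\varepsilon/4)\le(1-\varepsilon/4)t$. The $2K$ slow states carry the remaining weight, which gives $2K/\kappa_0\ge\varepsilon t/4$. Thus $\kappa_0\le Cn$ and $\rho\ge c$. By (6) and Lemmas 2 and 3, $E_\theta|\hat\theta-\theta|^2\le C/(nt)$.

*Lower bounds.* Under any policy, the second coordinate $T_2$ of $T$ lies in $[0,nt]$. Therefore
$$
\int_a^bI_{(a,z)}\big((0,1)\big)\,dz=E_{(a,a)}T_2-E_{(a,b)}T_2\le nt,
$$
and Lemma 1 gives
$$
R^\pi(\beta)\ge c\min\{1,1/(nt)\}\qquad\text{for every policy }\pi. \tag{7}
$$
Next, take a sales-based policy, $\theta=(z,z)$ and $v=(1,1)$. Then $\chi_j=\mu_j/z$, and the choice $\gamma=-\kappa/z$ shows that $V_\theta(v)\le(n+1)/a^2$. So $R^\pi(\beta)\ge c/n$ by Lemmas 1 and 2. Together with (7), this proves the second lower bound. It also proves the first when $t\ge\delta$.

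It remains to treat $t\le\min\{\delta,(1-\varepsilon)t_*\}$. Fix $\alpha=a$ and take $v=(0,1)$. For any sales-based policy and any $\beta\in[a,b]$, (1) gives
$$
\operatorname{osc}\mu\le(1-\ell)am+2bn\le(1-\varepsilon/2)\,n/t .
$$
By (3), $w_j\le2t/(\varepsilon n)$. Since $0\le\chi_j\le n$, Lemma 2 gives $I_\theta(v)\le Cnt^2$. Lemma 1 completes the proof. ∎

By (7), when $(1+\varepsilon)t_*\le t\le1$, no policy improves on two price changes by more than a constant factor. If the price range is wide enough, randomization attains (7) below the threshold as well.

**Theorem 3.** Suppose that $\ell<a/b$. For all $0<t\le1$,
$$
\inf_\pi R^\pi(\beta)\asymp\min\{1,\ 1/(nt)\},
$$
where the infimum is over all policies.

*Proof.* The lower bound is (7). For the upper bound, let $\zeta>0$ be a small constant. Until $\zeta$ is fixed in Step 3, other constants do not depend on it. We may assume that $nt\ge1$ and, by the first upper bound of Theorem 2, that $t\le\zeta^2$. Put
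$$
\nu:=\frac{mt}{n+1},\qquad M:=\operatorname{diag}(mt,nt),\qquad\|v\|^2:=v^\top Mv .
$$
We construct a sales-based policy for each $\vartheta\in\Theta$, and then draw $\vartheta$ at launch.

*Step 1: the policies.* Choose $y_-,y_+\in(\ell,1)$ with $y_-b<y_+a$, and define $c_0\in(0,1)$ by $(1+c_0)/(1-c_0)=y_+a/(y_-b)$. Either $y_+a\nu\ge1+c_0$ or $y_-b\nu\le1-c_0$. Hence one of the two values $y\in\{y_-,y_+\}$ satisfies
$$
|1-y\nu\alpha|\ge c(1+\nu)\qquad\text{for all }\alpha\in[a,b]. \tag{8}
$$
Choose $p_j$ so that $(1-j/m)p_j$ is affine in $j/n$ and
$$
\frac1{n+1}\sum_{j=0}^n\Big(1-\frac jm\Big)p_j\Big(1,\frac jn\Big)=-\frac{\zeta\vartheta}y .
$$
The Gram matrix bound from the proof of Theorem 1 gives $p_j=\mathcal O(\zeta)$. Let $s_j:=yt(1+p_j)/(n+1)$. Then
$$
\sum_js_j(m-j)\Big(1,\frac jm\Big)=T_0-\zeta M\vartheta, \tag{9}
$$
where $T_0$ does not depend on $\vartheta$. Define
$$
d_j:=1-s_j\xi_\vartheta(j),\qquad\kappa:=\frac1t\sum_jd_j,\qquad u_j:=\frac{\kappa s_j}{d_j}.
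$$
By (1), $d_j=1-y\nu\vartheta_1+\mathcal O(\zeta\nu+t)$. So (8) gives $d_j=(1-y\nu\vartheta_1)(1+\mathcal O(\zeta))$. It follows that $|\kappa|\ge c(1+\nu)n/t$ and that $u_j=y(1+\mathcal O(\zeta))$, which lies in $[\ell,1]$ for small $\zeta$.

Moreover, $u_j\xi_\vartheta(j)+\kappa=\kappa/d_j>0$. The weights of this policy at $\theta=\vartheta$ are therefore $w_j=d_j/\kappa$, and they satisfy $u_jw_j=s_j$.

*Step 2: each policy carries little information.* The sequence $\kappa/u_j=1/s_j-\xi_\vartheta(j)$ has oscillation $\mathcal O(\zeta n/t)$, so $\operatorname{osc}u=\mathcal O(\zeta/(1+\nu))$. At any $\theta\in\Theta$,
$$
\operatorname{osc}\mu\le bm\operatorname{osc}u+bn=\mathcal O(\zeta n/t).
$$
For small $\zeta$, (3) gives $w_j\le2t/n$. By Lemma 2,
$$
I_\theta\big((1,0)\big)\le C\frac{t^2}n\Big(\frac{\zeta^2m^2}{(1+\nu)^2}+n^2\Big)\le C\zeta^2mt,\qquad I_\theta\big((0,1)\big)\le Cnt^2\le C\zeta^2nt .
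$$
Thus $I_\theta(v)\le C\zeta^2\|v\|^2$ on $\Theta$. At $\theta=\vartheta$, (9) and Lemma 2 also give
$$
|v\cdot(E_\vartheta T-T_0+\zeta M\vartheta)|\le C\zeta\|v\|.
$$

*Step 3: the seed.* Let $\psi_\vartheta$ be the function $\psi$ for the policy indexed by $\vartheta$, and let $h:=\theta-\vartheta$. By Taylor's formula and Step 2,
$$
\psi_\vartheta(\theta)=\psi_\vartheta(\vartheta)-h\cdot T_0+\zeta h^\top M\vartheta+\mathcal O(\zeta\|h\|+\zeta^2\|h\|^2).
$$
Since $2h^\top M\vartheta=\|\theta\|^2-\|\vartheta\|^2-\|h\|^2$, this can be written as
$$
\psi_\vartheta(\theta)=F(\vartheta)+G(\theta)-\frac\zeta2\|h\|^2+\mathcal O(\zeta\|h\|+\zeta^2\|h\|^2),
$$
where $F(\vartheta):=\psi_\vartheta(\vartheta)+\vartheta\cdot T_0-\zeta\|\vartheta\|^2/2$ is continuous and $G$ depends only on $\theta$.

Draw $\vartheta$ from the density on $\Theta$ proportional to $e^{-F}$. By (2), its conditional density given $D_t=n$ is proportional to
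$$
\exp\Big(-\frac\zeta2\|h\|^2+\mathcal O(\zeta\|h\|+\zeta^2\|h\|^2)\Big).
$$
Fix $\zeta$ small enough. This function is then at most $Ce^{-\zeta\|h\|^2/4}$ everywhere, and at least $c$ where $\|h\|\le1$. Because $mt\ge nt\ge1$, the set $\{\vartheta\in\Theta:\|h\|\le1\}$ has area at least $c(\det M)^{-1/2}$. Integrating, we obtain $\mathbb E_\theta[\|\vartheta-\theta\|^2\mid D_t=n]\le C$. The estimator $\vartheta_2$ of $\beta$ therefore has conditional error at most $C/(nt)$. ∎

We note that the estimator in Step 3 is chosen before any sale takes place. Its accuracy comes entirely from selection on the event $\{D_t=n\}$, which can be very unlikely. This explains why the rate $m/n^2$ in Theorems 2 and 3 does not contradict the unconditional bound $m^2/n^3$. It also shows that an error bound conditional on sales should be read together with the pricing policy that produced the data.

Two cases are not settled here. We have not described the best sales-based rate as $t/t_*\to1$. We have also not determined the best rate over all policies when $t$ is unbounded, or when $\ell\ge a/b$ and $t<(1+\varepsilon)t_*$.

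## References

Agrawal, S., Yin, S. and Zeevi, A. (2021). Dynamic pricing and learning under the Bass model. arXiv:2103.05199.

Baek, J., Farias, V. F., Georgescu, A., Levi, R., Peng, T., Sinha, D., Wilde, J. and Zheng, A. (2021). The limits to learning a diffusion model. arXiv:2006.06373.

Bass, F. M. (1969). A new product growth for model consumer durables. *Management Science* 15, 215–227.

Conforti, G. (2015). Bridges of Markov counting processes: quantitative estimates. arXiv:1512.01180.

Conforti, G., Léonard, C., Murr, R. and Roelly, S. (2015). Bridges of Markov counting processes. Reciprocal classes and duality formulas. *Electronic Communications in Probability* 20, 1–12.

Giannopoulos, A. and Tziotziou, N. (2025). Moments of the Cramér transform of log-concave probability measures. arXiv:2503.19528.

Hensley, D. (1980). Slicing convex bodies: bounds for slice area in terms of the body's covariance. *Proceedings of the American Mathematical Society* 79, 619–625.

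Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30, 307–358.

Zhang, M., Ahn, H.-S. and Uichanco, J. (2022). A note on estimating Bass model parameters. arXiv preprint.
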